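\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}
\newtheorem*{kst}{Superposition Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Grs}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Dia}{\mathop\lozenge}
\newcommand{\sev}{\sigma_{\mathrm{ev}}}
\newcommand{\sod}{\sigma_{\mathrm{od}}}
\DeclareMathOperator{\adr}{adr}
\DeclareMathOperator{\sgn}{sgn}

\title{On the exact simulation of MPLang by \\
message-passing neural networks over all graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geerts, Steegmans and Van den Bussche showed that message-passing neural
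networks (MPNNs) can simulate every expression of the language MPLang, as
long as node degrees and input features are bounded. We remove both
restrictions and determine the number of layers needed. An expression with
$n$ nested neighbor sums is equivalent, on all graphs and all real features,
to an MPNN with $2n+3$ layers and one activation function. For every $n$
this number is optimal, already for ReLU expressions, and even if any finite
error is tolerated. We also characterize the sets of functions whose
expressions can all be simulated with the same activation function. The set
of all Lipschitz functions is one of them.
\end{abstract}

\section{Introduction}

A neural architecture fixes a class of functions within which learning takes
place. One way to understand this class is to compare it with a declarative
language. For learning on graphs, a standard architecture is the
message-passing neural network (MPNN) \cite{gilmer}. In each layer of an
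MPNN, a node applies an affine map to its own feature vector and the sum of
those of its neighbors. It then passes all components of the result through
one activation function.

Geerts, Steegmans and Van den Bussche \cite{gsv} proposed to study MPNNs as
\emph{global feature map transformers} (GFMTs), which means that one network
must work on all input graphs. Their language of comparison, MPLang, freely
combines affine operations, continuous functions, and an operator $\Dia$ that
sums over neighbors. They proved three results. Expressions that apply only
ReLU can be translated into ReLU-MPNNs. Arbitrary expressions can be
translated into MPNNs if the degrees and the features are bounded
\cite[Theorem~5.1]{gsv}. Under similar bounds, arbitrary expressions can be
approximated by ReLU-MPNNs \cite[Theorem~6.2]{gsv}.\footnote{Numbers refer to
the arXiv version of \cite{gsv}.}

Beyond ReLU, these simulations are therefore not global, and the authors asked
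for counterexamples showing that the bounds are needed. Are they needed? If
not, how many layers does a global simulation take, and how must its
activation function depend on the expression? Our answers are as follows.
\begin{enumerate}
\item
For exact simulation, neither bound is needed. Every expression in which
$\Dia$ is nested at most $n$ deep is equivalent, on all graphs and all
features, to an MPNN with $2n+3$ layers. The last layer is linear and the
others share one activation function. That function can be fixed in advance
for all expressions over a given \emph{small} set of functions, meaning a set
covered by countably many compact sets (Theorem~\ref{thmupper}).
\item
The number $2n+3$ is optimal for every $n$. There is a ReLU expression of
depth $n$ that no MPNN with $2n+2$ layers computes, whatever its activation
functions, even on bounded features. On unbounded features, no such MPNN stays
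within a finite error (Theorem~\ref{thmlower}). The factor two is due to
unbounded degree: under a degree bound, $n+3$ layers suffice.
\item
Smallness is necessary for fixing the activation function in advance, even if
we only ask for approximation on bounded features (Theorem~\ref{thmfixed}).
Hence the degree bound cannot be dropped from the approximation theorem of
\cite{gsv}, no matter which function replaces ReLU.
\end{enumerate}

After discussing earlier work in Section~\ref{secrel}, we give the definitions
in Section~\ref{secdefs}. The three theorems are proved in
Sections~\ref{secupper}, \ref{seclower} and~\ref{secfixed}.
Section~\ref{seconc} lists some open questions.

We use standard facts from general topology, such as Tietze's extension
theorem. One lemma uses Stiefel--Whitney classes \cite{milnor}.

\section{Related work} \label{secrel}

Expressiveness of graph neural networks uniformly over all graphs was studied
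for Boolean classifiers by Barcel\'o et al.\ \cite{barcelo2020}; see also
Grohe's survey \cite{grohe}. In the uniform setting, the choices of
aggregation \cite{rosenbluth} and of activation function \cite{khalife} both
matter. In particular, Rosenbluth et al.\ \cite{rosenbluth} give simple
functions that ReLU networks with sum aggregation cannot approximate.
Section~\ref{secfixed} deals with all continuous activation functions.

The work closest to ours, apart from \cite{gsv}, is that of Barcel\'o, Geerts,
Lanzinger, Pakhomenko and Van den Bussche \cite{logicalview,booleanrelu}, who
separate MPLang with ReLU from MPLang with eventually constant functions. They
also state that MPLang over a finite set $\Sigma$ of functions is equivalent,
on all graphs, to networks with activation functions from $\Sigma\cup\{\id\}$
\cite[Section~3.2]{logicalview}. This is straightforward if the neurons within
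a layer may use different functions, and the number of layers then grows with
the nesting of function applications. With one activation function per layer,
which is the model of \cite{gsv}, it does not hold in general. Indeed, on
one-node graphs, an MPNN made of $\tanh$-layers and $\id$-layers computes a
function that is bounded or affine, and $x+\tanh x$ is neither. Our upper
bound holds in the stricter model and is independent of the nesting of
function applications. Our lower bound holds in both models.

It is known that a multilayer update function can be simulated by several
simple layers \cite{grohe}, and that one-layer updates have limitations
\cite{xu}. We are not aware of an earlier proof that an extra layer is needed
for every round of message passing.

Our upper bound rests on Kolmogorov's superposition theorem \cite{kolmogorov},
which Hecht-Nielsen \cite{hecht} read as a statement about networks with two
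hidden layers. Versions on all of $\R^m$ were given by Doss \cite{doss} and,
for bounded functions, by Laczkovich \cite{laczkovich}, among others. We need
all inner and outer functions to come from one activation function, and so we
derive a suitable version from the compact one. The idea of storing many
functions on disjoint intervals of one activation function is taken from
Maiorov and Pinkus \cite{maiorov} and from \cite[Lemma~5.2]{gsv}. Both use it
on bounded domains.

Our lower bound uses the classical fact that mixed differences annihilate sums
of ridge functions \cite{pinkus}. It also uses a Borsuk--Ulam theorem for
products of spheres, of a kind known from mass partition problems
\cite{ramos}. The Borsuk--Ulam theorem was earlier applied to sum aggregation
by Wagstaff et al.\ \cite{wagstaff}, to bound the dimension of a single sum.

\section{Models and languages} \label{secdefs}

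We recall the setting of \cite{gsv} and then define small sets of functions.
We write $[m]$ for $\{1,\dots,m\}$.

\subsection{Graphs and feature map transformers}

Graphs are finite, undirected and loop-free. The class of all graphs is
$\Grs$, and $\Grs_p$ consists of those with maximum degree at most $p$. A
$d$-dimensional \emph{feature map} on $G$ is a function $\chi:V(G)\to\R^d$.
For such a map, $\Dia\chi$ assigns to $v$ the sum of $\chi(u)$ over the
neighbors $u$ of $v$. A \emph{GFMT} $T$ of type $d\to r$ assigns an
$r$-dimensional feature map $T(G)(\chi)$ to each graph $G$ and each
$d$-dimensional feature map $\chi$ on $G$.

Let $\mathbf G$ be a class of graphs and $X\subseteq\R^d$. For GFMTs $T$ and
$T'$ of type $d\to r$, their \emph{uniform distance}
$\rho_{\mathbf G,X}(T,T')\in[0,\infty]$ is the supremum of
$\|T(G)(\chi)(v)-T'(G)(\chi)(v)\|_\infty$ over $G\in\mathbf G$,
$\chi:V(G)\to X$ and $v\in V(G)$. If it is zero, $T$ and $T'$ are
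\emph{equivalent over $\mathbf G$ and $X$}. Without qualification,
``equivalent'' and ``expresses'' refer to $\Grs$ and $\R^d$.

\subsection{Message-passing neural networks}

A \emph{layer} $(W_1,W_2,b,\sigma)$ of type $d\to r$ consists of two real
$r\times d$ matrices, a vector $b\in\R^r$, and a continuous \emph{activation
function} $\sigma:\R\to\R$. It defines the GFMT
\[ \chi\mapsto\sigma(W_1\chi+W_2\Dia\chi+b), \]
where $\sigma$ acts on each component. An \emph{MPNN} is a sequential
composition $L_1;\dots;L_\ell$ of layers with matching types. It is a
\emph{$\sigma$-MPNN} if all its layers use $\sigma$, except that the last one
may use the identity $\id$.

\subsection{MPLang}

The expressions of MPLang are generated by
\[ e ::= 1 \mid P_i \mid ae \mid e+e \mid f(e) \mid \Dia e, \]
with $a\in\R$ and $f:\R\to\R$ continuous. Here $P_i$ denotes the $i$-th input
feature, $\Dia$ is as above, and the other operations are evaluated at each
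node separately. A tuple of $r$ expressions over $P_1,\dots,P_d$ thus defines
a GFMT of type $d\to r$. Its \emph{$\Dia$-depth} is the largest number of
nested occurrences of $\Dia$. In \emph{$\F$-MPLang}, all applied functions $f$
belong to the set $\F$. In ReLU-MPLang, the only one is $\ReLU(x)=\max(0,x)$.

On a fixed graph, expressions and MPNNs depend continuously on the feature
map, and they commute with the automorphisms of the graph.

\subsection{Small sets of functions}

Let $C(\R)$ be the space of continuous functions $\R\to\R$, with the
completely metrizable topology of uniform convergence on compact intervals. We
call $\F\subseteq C(\R)$ \emph{small} if it is contained in a countable union
of compact sets.

\begin{example} \label{exsmall}
Countable sets are small, and so are countable unions of small sets. The set
of all Lipschitz functions is small, because the $j$-Lipschitz functions with
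$|f(0)|\leq j$ form a compact set by the Arzel\`a--Ascoli theorem.

The set of continuous functions with $|f|\leq1$ is not small. Their
restrictions to $[0,1]$ form the unit ball of $C[0,1]$. Compact subsets of
$C[0,1]$ are nowhere dense, so by Baire's theorem countably many of them
cannot cover this ball.
\end{example}

\section{From MPLang to MPNN on all graphs} \label{secupper}

A tuple of expressions applies finitely many functions, and finite sets are
small. The next theorem therefore covers every GFMT expressible in MPLang.

\begin{theorem} \label{thmupper}
For every small $\F\subseteq C(\R)$ there is a continuous $\sigma:\R\to\R$
with the following property. For every $n\geq0$, every GFMT expressible in
$\F$-MPLang with $\Dia$-depth at most $n$ is expressed, on all graphs and all
feature maps, by a $\sigma$-MPNN with $2n+3$ layers.
\end{theorem}

The main task is to perform all computation between two neighbor sums in two
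layers, without any bound on the values involved. We start from Kolmogorov's
theorem \cite{kolmogorov}.

\begin{kst}
For every $m\geq2$ there are continuous functions $\varphi_{pq}:[0,1]\to\R$,
for $p\in[m]$ and $q\in[2m+1]$, such that every continuous $H:[0,1]^m\to\R$
can be written as $H(y)=\sum_q g_q\bigl(\sum_p\varphi_{pq}(y_p)\bigr)$ with
continuous $g_q:\R\to\R$.
\end{kst}

Put $\omega=1/8$ and $I=[-\omega,\omega]$. We first rewrite the superposition
as an alternating sum whose inner functions vanish outside $I$.

\begin{lemma} \label{lemwindow}
For every $m\geq1$ there are continuous functions $\psi^m_{pq}:\R\to[-1,1]$,
for $p\in[m]$ and $q\in[4m+1]$, that vanish outside $I$ and satisfy the
following. For every continuous $H:\R^m\to\R$ vanishing outside $I^m$ there
are continuous $g_q:\R\to\R$ such that, for all $t\in I^m$,
\begin{equation} \label{eqwindow}
H(t)=\sum_{q=1}^{4m+1}\ \sum_{S\subseteq[m]}(-1)^{m-|S|}\,
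g_q\Bigl(\frac\omega m\sum_{p\in S}\psi^m_{pq}(t_p)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=(\gamma_1,\gamma_2):\R\to[0,1]^2$ be a continuous curve that is
injective and nonzero on $(-\omega,\omega)$ and equals $(0,0)$ elsewhere.
Define $\Gamma:I^m\to[0,1]^{2m}$ by
$\Gamma(t)=(\gamma(t_1),\dots,\gamma(t_m))$. Two distinct points with the same
image both lie on the boundary of $I^m$, where $H$ is zero. Since $I^m$ is
compact, $\Gamma$ is a quotient map onto its closed image. Hence
$H=\hat H\circ\Gamma$ on $I^m$ for a continuous $\hat H$, which extends to
$[0,1]^{2m}$ by Tietze's theorem.

Take the functions $\varphi_{pq}$ of the Superposition Theorem in dimension
$2m$. Additive constants and a common scaling factor can be absorbed by the
outer functions, so we may assume $\varphi_{pq}(0)=0$ and
$|\varphi_{pq}|\leq\omega/(2m)$. Put
\[ \psi^m_{pq}=\frac m\omega\,
(\varphi_{2p-1,q}\circ\gamma_1+\varphi_{2p,q}\circ\gamma_2), \]
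and let the $g_q$ be the outer functions for $\hat H$. For each $S$ we then
have
\[ \sum_q g_q\Bigl(\frac\omega m\sum_{p\in S}\psi^m_{pq}(t_p)\Bigr)=H(t^S), \]
where $t^S$ is $t$ with the coordinates outside $S$ replaced by $\omega$. The
right-hand side is $H(t)$ for $S=[m]$ and zero for all other $S$.
\end{proof}

Call $F:\R^m\to\R^r$ \emph{$\sigma$-representable} if there are matrices
$A,B,C$ and vectors $a,b$ such that
\[ F(x)=C\,\sigma\bigl(B\,\sigma(Ax+a)+b\bigr)\qquad\text{for all }x\in\R^m. \]
Sums and tuples of $\sigma$-representable functions are $\sigma$-representable,
by using block matrices. The property is also preserved when some arguments
are fixed to constants, since these can be absorbed in $a$.

\begin{lemma} \label{lemrep}
Let $\Phi$ be a countable set of continuous functions $\R^m\to\R$, where $m$
may vary. There is a continuous $\sigma$ such that every $F\in\Phi$ is
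$\sigma$-representable.
\end{lemma}

\begin{proof}
We construct an even function $\sev$ and an odd function $\sod$, and put
$\sigma=\sev+\sod$. Both are linear combinations of $\sigma(x)$ and
$\sigma(-x)$, so we may use both in either layer of a representation.

The plan is to cut each $F$ into pieces supported on small cubes, and to store
the outer functions of each piece at their own addresses in $\sev$. The first
layer computes an address from the input. When the input moves between cubes,
the computed address passes over unrelated parts of $\sev$. The alternating
sum in \eqref{eqwindow} will cancel what is read there.

\medskip\noindent\emph{The odd part.}
Number the triples $(m,p,q)$ of Lemma~\ref{lemwindow} bijectively by integers
$\kappa(m,p,q)\geq0$, and write $\psi_\kappa$ for the corresponding function.
Every integer $\nu\neq0$ is congruent to $\pm2^\kappa$ modulo $2^{\kappa+2}$
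for exactly one $\kappa$ and one sign. For $\nu\in\Z$ and $|t|\leq1/2$ put
\[ \sod(\nu+t)=\begin{cases}
\psi_\kappa(t) & \text{if }\nu\equiv2^\kappa \pmod{2^{\kappa+2}},\\
-\psi_\kappa(-t) & \text{if }\nu\equiv-2^\kappa \pmod{2^{\kappa+2}},\\
0 & \text{if }\nu=0.
\end{cases} \]
This function is continuous, odd, bounded by $1$ in absolute value, and zero
outside $\Z+I$. Let $M_m$ be the largest of the numbers $2^{\kappa(m,p,q)+2}$
for a given $m$. Then
\begin{equation} \label{eqodd}
\sod(\nu+t+2^{\kappa(m,p,q)})=\psi^m_{pq}(t)
\qquad\text{for }\nu\in M_m\Z\text{ and }t\in I.
\end{equation}

\medskip\noindent\emph{The pieces.}
For $F\in\Phi$ of arity $m$ and $z\in\omega\Z^m$, let
\[ H_{F,z}(t)=F(z+t)\prod_{p=1}^m\ReLU(1-|t_p|/\omega). \]
This function vanishes outside $I^m$. Let $g_{F,z,q}$ be its outer functions
from Lemma~\ref{lemwindow}. The translates of $\ReLU(1-|t|/\omega)$ by
$\omega\Z$ sum to $1$. With the finite set $Q_m=(\omega\Z\cap[0,M_m))^m$, we
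therefore have
\begin{equation} \label{eqpieces}
F(x)=\sum_{r\in Q_m}\ \sum_{\nu\in M_m\Z^m}H_{F,r+\nu}(x-r-\nu).
\end{equation}

\medskip\noindent\emph{The addresses.}
A \emph{task} is a triple $\tau=(F,r,q)$ with $F\in\Phi$ of some arity $m$,
$r\in Q_m$ and $q\in[4m+1]$. There are countably many tasks. Choose pairwise
distinct natural numbers $\iota(\tau,p,j)$, for all tasks $\tau$, all
$p\in[m]$ and $j\in\{0,1\}$. Put
\[ c(\tau,p,j)=2^{2\cdot4^{\iota(\tau,p,j)}}
\qquad\text{and}\qquad \alpha(N)=2^{4^{|N|}}\quad(N\in\Z). \]
For $\nu\in\Z^m$ define the positive integer
\[ \adr(\tau,\nu)=\sum_{p=1}^m\sum_{j=0}^1c(\tau,p,j)\,\alpha(\nu_p+j). \]
Each summand is a power of two with exponent
$2\cdot4^{\iota(\tau,p,j)}+4^{|\nu_p+j|}$. In binary, this exponent has one
digit $1$ in an odd position and one in an even position, so it determines
$\iota(\tau,p,j)$ and $|\nu_p+j|$. The summands are thus distinct powers of
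two, and their sum determines $\tau$ and all numbers $|\nu_p|$ and
$|\nu_p+1|$. These determine $\nu$. Hence $\adr$ is injective.

\medskip\noindent\emph{The even part.}
For an integer $N\geq0$, let $\hat g_N=g_{F,r+\nu,q}$ if
$N=\adr((F,r,q),\nu)$ with $\nu\in M_m\Z^m$. Let $\hat g_N=0$ for all other
$N$. For $N\geq0$ and $t\in I$ put
\[ \sev(\pm(N+t))=\alpha(N),\qquad \sev(\pm(N+\tfrac12+t))=\hat g_N(t). \]
This defines $\sev$ on the disjoint closed intervals that make up
$\frac12\Z+I$. Linear interpolation between them yields a continuous even
function.

\medskip\noindent\emph{The representation.}
For a task $\tau=(F,r,q)$ and $x\in\R^m$, write $y=x-r$ and define
\begin{align*}
\xi_{\tau,S}(x)&=\frac12+\sum_{p,j}c(\tau,p,j)\,\sev(y_p+j)
+\frac\omega m\sum_{p\in S}\sod(y_p+2^{\kappa(m,p,q)}),\\
K_\tau(x)&=\sum_{S\subseteq[m]}(-1)^{m-|S|}\,\sev(\xi_{\tau,S}(x)).
\end{align*}
The function $K_\tau$ is $\sigma$-representable. By \eqref{eqpieces}, it
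remains to show, for each $r\in Q_m$, that
\begin{equation} \label{eqtask}
\sum_qK_{(F,r,q)}(x)=\sum_{\nu'\in M_m\Z^m}H_{F,r+\nu'}(y-\nu').
\end{equation}

Suppose first that $y_p\notin\Z+I$ for some $p$. Then the right-hand side is
zero. Also, $\xi_{\tau,S}(x)$ does not depend on whether $p\in S$, so the
terms of each $K_\tau(x)$ cancel in pairs.

Otherwise $y=\nu+t$ for unique $\nu\in\Z^m$ and $t\in I^m$, and then
$\xi_{\tau,S}(x)\in\adr(\tau,\nu)+\frac12+I$. If $\nu\notin M_m\Z^m$, then
$\hat g_{\adr(\tau,\nu)}=0$ by injectivity of $\adr$, and both sides of
\eqref{eqtask} are zero. If $\nu\in M_m\Z^m$, then \eqref{eqodd} gives
\[ \sev(\xi_{\tau,S}(x))
=g_{F,r+\nu,q}\Bigl(\frac\omega m\sum_{p\in S}\psi^m_{pq}(t_p)\Bigr), \]
and by \eqref{eqwindow} both sides of \eqref{eqtask} equal $H_{F,r+\nu}(t)$.
\end{proof}

A small set may be uncountable, but it fits into one function of two
variables.

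\begin{lemma} \label{lemuniv}
If $\F$ is small, there is a continuous $U:\R^2\to\R$ such that every $f\in\F$
equals $U(c,\cdot)$ for some $c\in\R$.
\end{lemma}

\begin{proof}
Cover $\F$ by nonempty compact sets $\mathcal K_0,\mathcal K_1,\dots$ Every
nonempty compact metrizable space is a continuous image of the Cantor set
\cite[Theorem~4.18]{kechris}. Take Cantor sets $D_j\subseteq[2j,2j+1]$ and
continuous surjections $\pi_j:D_j\to\mathcal K_j$. Setting
$U(c,x)=\pi_j(c)(x)$ for $c\in D_j$ defines a continuous function on the
closed set $(\bigcup_jD_j)\times\R$. Extend it by Tietze's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmupper}]
Let $\Phi$ consist of all functions built from coordinate projections using
addition, multiplication and $U$. This set is countable; take $\sigma$ from
Lemma~\ref{lemrep}. The function defined by a $\Dia$-free $\F$-MPLang
expression arises from a member of $\Phi$ by fixing some arguments to
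constants. It is therefore $\sigma$-representable.

Now let $h_n$ be a tuple of $\F$-MPLang expressions of $\Dia$-depth at most
$n$. Let $h_{-1}=(P_1,\dots,P_d)$. For $0\leq i<n$, let $h_i$ list
$P_1,\dots,P_d$ and all subexpressions of $h_n$ of $\Dia$-depth at most $i$.
For $0\leq i\leq n$, each entry of $h_i$ is a $\Dia$-free expression in the
entries of $h_{i-1}$ and $\Dia h_{i-1}$. Hence, for suitable matrices and
vectors,
\[ h_i=C_i\,\sigma\bigl(B_i\,\sigma(A_ih_{i-1}+A_i'\Dia h_{i-1}+a_i)+b_i\bigr). \]
Let $C_{-1}$ be the identity matrix, and consider the two-layer MPNNs
\[ T_i=(A_iC_{i-1},\,A_i'C_{i-1},\,a_i,\,\sigma)\,;\,(B_i,0,b_i,\sigma). \]
As $\Dia$ commutes with linear maps, induction shows that $h_i$ equals $C_i$
times the output of $T_0;\dots;T_i$. So $T_0;\dots;T_n;(C_n,0,0,\id)$
expresses $h_n$. It has $2n+3$ layers.
\end{proof}

\section{Optimality of the number of layers} \label{seclower}

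Every second layer of the network just constructed ignores the graph. One
might hope to save such layers by overlapping local computation with message
passing. In general, none can be saved.

\begin{theorem} \label{thmlower}
For every $n\geq0$ there is a ReLU-MPLang expression $e_n$, of input arity $7$
and $\Dia$-depth $n$, such that every MPNN $T$ of type $7\to1$ with at most
$2n+2$ layers satisfies:
\begin{enumerate}
\item $T$ is not equivalent to $e_n$ over $\Grs$ and $[-1,1]^7$;
\item $\rho_{\Grs,\R^7}(T,e_n)=\infty$.
\end{enumerate}
This remains true if each component of each layer of $T$ has its own
continuous activation function.
\end{theorem}

We will find nodes, indexed by the vertices of a cube, such that $e_n$ is
nonzero at exactly one of them. At the same time, the inputs to the last
activation function of $T$ will have alternating sum zero over these nodes.

\subsection{Two auxiliary lemmas}

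Let $\beta(z)=\ReLU(1-|z_1|-|z_2|)$ for $z\in\R^2$. The first lemma says that
a translate of $\beta$ can single out one vertex of any cube projected to the
plane.

\begin{lemma} \label{lemisolate}
Let $k\geq1$ and $0<\delta\leq1/k$. There are a finite set
$Z\subseteq[-2,2]^2$ and a number $0<\delta'\leq1/(2k)$ with the following
property. For all $u_1,\dots,u_k\in\R^2$ with
$\delta\leq\|u_l\|_\infty\leq1/k$, there is $z\in Z$ such that
$\beta(z+\sum_ls_lu_l)$ is at least $\delta'$ for one $s\in\{\pm1\}^k$ and is
zero for all other $s$.
\end{lemma}

\begin{proof}
Fix $u_1,\dots,u_k$. Choose $w=(1,w_2)$ with $|w_2|<1$ and $w\cdot u_l\neq0$
for all $l$. Let $s^*_l$ be the sign of $-w\cdot u_l$. Choose $0<\zeta<1$ with
$\zeta<2\min_l|w\cdot u_l|$, and put $z=(1-\zeta,0)-\sum_ls^*_lu_l$, which
lies in $[-2,2]^2$. The points $z_s=z+\sum_ls_lu_l$ satisfy
$\beta(z_{s^*})>\zeta/2$, and $\|z_s\|_1\geq w\cdot z_s>1$ for $s\neq s^*$.
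With $z$, $\zeta$ and $s^*$ fixed, the strict inequalities persist in a
neighborhood of $(u_1,\dots,u_k)$. The set of admissible tuples is compact, so
finitely many such neighborhoods cover it. Let $Z$ collect their points $z$,
and let $\delta'$ be the minimum of $1/(2k)$ and their values $\zeta/2$.
\end{proof}

The second lemma is a Borsuk--Ulam theorem of a known type (cf.\
\cite{ramos}); we include the standard argument. Let $S^1\subseteq\R^2$ be the
unit circle.

\begin{lemma} \label{lembu}
Let $\phi_1,\dots,\phi_N:(S^1)^N\to\R$ be continuous. Suppose that negating
the $j$-th argument multiplies $\phi_i$ by a constant $\eta_{ij}\in\{\pm1\}$,
where $\eta_{ii}=-1$, and $\eta_{ij}=1$ for $i<j$. Then the $\phi_i$ have a
common zero.
\end{lemma}

\begin{proof}
The negations generate a free action of $\{\pm1\}^N$ with quotient
$(\R P^1)^N$. The mod~2 cohomology ring of the quotient is
$\mathbb F_2[t_1,\dots,t_N]/(t_1^2,\dots,t_N^2)$. Each $\phi_i$ is a section
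of a real line bundle on the quotient whose first Stiefel--Whitney class is
$\sum_{j:\eta_{ij}=-1}t_j$. This class is $t_i$ plus some $t_j$ with $j<i$. By
induction, the product of the first $i$ classes is $t_1\cdots t_i$. So the
direct sum of the $N$ bundles has top Stiefel--Whitney class
$t_1\cdots t_N\neq0$. Such a bundle has no nowhere vanishing section
\cite[\S4]{milnor}.
\end{proof}

\subsection{The expression and the graph}

Abbreviate $\ReLU(e)+\ReLU(-e)$ by $|e|$. For $i\geq0$, define an expression
$b_i$ and a pair of expressions $x_i=(x_{i,1},x_{i,2})$ by
\begin{align*}
b_i&=\ReLU\bigl(P_7-|P_3+\Dia x_{i-1,1}|-|P_4+\Dia x_{i-1,2}|-|P_5-iP_7|\bigr),\\
x_{i,p}&=\ReLU(P_p+b_i)-\ReLU(P_p-b_i)-b_i\qquad(p=1,2),
\end{align*}
where the $\Dia$-terms are omitted for $i=0$. Thus $x_{i,p}$ is $P_p$ clipped
to the interval $[-b_i,b_i]$. We put
\[ e_n=P_6+b_n. \]
Note that $P_6$ does not occur in $b_n$. Moreover, scaling all features by
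$\lambda>0$ scales the value of $e_n$ by $\lambda$.

Fix $T$ as in the theorem. By appending identity layers and adding unused
components, we may assume that $T$ has exactly $2n+2$ layers, and that all
layers but the last have the same output arity $k\geq2$. Write $h^0$ for the
input feature map and $h^t$ for the output of layer $t$. The input to the
activation function in layer $t$ is
\[ r^t=A_th^{t-1}+B_t\Dia h^{t-1}+c_t. \]
About the activation functions we use only that each component of $h^t$ is a
fixed continuous function of the same component of $r^t$.

Put $\delta_{-1}=1/k$. For $i=0,\dots,n$, let $Z_i$ and $\delta_i$ be given by
Lemma~\ref{lemisolate} for $\delta=\delta_{i-1}$. For $l\in[k]$, choose
$u^0_l\in\R^2$ with $\|u^0_l\|_\infty=1/k$ that is orthogonal to
$((A_1)_{l,3},(A_1)_{l,4})$. Let $z^0\in Z_0$ be a point that the lemma
provides for $u^0_1,\dots,u^0_k$.

\paragraph{The graph}
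We build a graph $G$ from finitely many \emph{blocks}. Each block has a
\emph{level} in $\{0,\dots,n\}$ and an \emph{index} in $[k]$.
\begin{itemize}
\item
At level $0$ there is one block of each index.
\item
At level $i\geq1$ there is one block $a$ for every tuple
$(j,z,a_1,\dots,a_k)$, where $j\in[k]$, $z\in Z_i$, and $a_l$ is a block of
level $i-1$ and index $l$. The block $a$ has index $j$, \emph{offset} $z_a=z$,
and \emph{children} $a_1,\dots,a_k$.
\end{itemize}
A block $a$ consists of the nodes $(a,\epsilon,s)$ with $\epsilon\in\{\pm1\}$
and $s\in\{\pm1\}^k$. Write $\sgn s=s_1\cdots s_k$, and call $\epsilon\sgn s$
the \emph{sign} of the node. If $a$ has level at least $1$, then for each
$l\in[k]$ we join $(a,\epsilon,s)$ to all nodes of sign $s_l$ in the child
$a_l$. There are no other edges.

\paragraph{The features}
Let $\theta$ assign a point $\theta_a\in S^1$ to each block $a$. For $a$ of
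level $i$, define
\[ \chi_\theta(a,\epsilon,s)=\begin{cases}
(\epsilon\theta_a/k,\ z^0+\sum_ls_lu^0_l,\ 0,\ 0,\ 1)&\text{if }i=0,\\
(\epsilon\theta_a/k,\ z_a,\ i,\ 0,\ 1)&\text{if }i\geq1.
\end{cases} \]
The first two entries shown are pairs, so these are vectors in $\R^7$. All
their components have absolute value at most $n+3$.

Given $\theta$, call a block $a$ of level $i$ \emph{peaked} if there is $s^*$
such that, on input $\chi_\theta$, the value of $b_i$ at $(a,\epsilon,s)$ is
independent of $\epsilon$, is at least $\delta_i$ for $s=s^*$, and is zero for
$s\neq s^*$.

\begin{lemma} \label{lempeak}
For every $\theta$, there is a peaked block of every level and index.
\end{lemma}

\begin{proof}
We use induction on the level. Blocks of level $0$ are peaked by the choice of
$z^0$. Let $i\geq1$, and for each $l\in[k]$ take a peaked block $a_l$ of level
$i-1$ and index $l$.

In $a_l$, the pair $x_{i-1}$ is nonzero at exactly two nodes. These differ
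only in $\epsilon$, so they have opposite signs and carry opposite values. Let
$u_l$ be the value at the node of sign $+1$. It is $\pm\theta_{a_l}/k$ clipped
at a height of at least $\delta_{i-1}$. Since
$1/2\leq\|\theta_{a_l}\|_\infty\leq1$ and $\delta_{i-1}\leq1/(2k)$, we have
$\delta_{i-1}\leq\|u_l\|_\infty\leq1/k$.

At nodes of level $i+1$ we have $|P_5-(i-1)P_7|=2$, so $b_{i-1}$ and $x_{i-1}$
vanish there. Hence, for every block $a$ with children $a_1,\dots,a_k$, the
value of $\Dia x_{i-1}$ at $(a,\epsilon,s)$ is $\sum_ls_lu_l$. The value of
$b_i$ at that node is then $\beta(z_a+\sum_ls_lu_l)$. Such blocks $a$ exist
with every index and every offset in $Z_i$, and Lemma~\ref{lemisolate}
provides an offset for which they are peaked.
\end{proof}

\subsection{The network on the graph}

As the graph is undirected, information also flows from higher levels to lower
ones. We therefore cannot choose the points $\theta_a$ one level at a time.
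Instead we choose them all at once, using the symmetries of $G$.

For blocks $a$ and $c$, define a sign $\eta(a,c)$ as follows. If the level of
$a$ is at most that of $c$, then $\eta(a,c)$ is $-1$ for $a=c$ and $1$ for
$a\neq c$. Otherwise $\eta(a,c)=\prod_l\eta(a_l,c)$. Put
\[ \pi_c(a,\epsilon,s)=\begin{cases}
(a,\ \eta(a,c)\epsilon,\ s)&\text{if the level of $a$ is at most that of $c$},\\
(a,\ \epsilon,\ (\eta(a_l,c)s_l)_{l\in[k]})&\text{otherwise.}
\end{cases} \]
The involution $\pi_c$ multiplies the signs of the nodes of any block $a$ by
$\eta(a,c)$. In both cases of the definition, it multiplies $s_l$ and the
signs in the child $a_l$ by the same factor. So $\pi_c$ is an automorphism of
$G$. If $\theta'$ arises from $\theta$ by negating $\theta_c$, then
\begin{equation} \label{eqsym}
\chi_{\theta'}\circ\pi_c=\chi_\theta,
\end{equation}
because features depend on $s$ only at level $0$, where $\pi_c$ leaves $s$
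unchanged.

\begin{lemma} \label{lemcancel}
For every $\lambda>0$ there is $\theta$ such that, on input
$\lambda\chi_\theta$, every block $a$ of level $n$ satisfies
\[ \sum_{s\in\{\pm1\}^k}(\sgn s)\,r^{2n+2}(a,1,s)=0. \]
\end{lemma}

\begin{proof}
For a block $a$, let
\[ D^t_a(\theta)=\sum_{\epsilon,s}\epsilon\,(\sgn s)\,h^t(a,\epsilon,s), \]
computed on input $\lambda\chi_\theta$. This is continuous in $\theta$. By
\eqref{eqsym}, negating $\theta_c$ multiplies $D^t_a$ by $\eta(a,c)$. For a
block $a$ of level $i<n$ and index $j$, let $\phi_a(\theta)$ be the $j$-th
component of $B_{2i+3}D_a^{2i+2}(\theta)$. Fix $\theta$ arbitrarily at level
$n$, and order the other blocks by nondecreasing level. Lemma~\ref{lembu}
applies and yields $\theta$ with $\phi_a(\theta)=0$ for all $a$ of level below
$n$. (For $n=0$ there is no condition.) We keep this $\theta$.

We claim that for every block $a$, of level $i$ say, and every $\epsilon$:
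\begin{enumerate}
\item[(i)] if $i\geq1$ and $t\leq2i$, then $h^t(a,\epsilon,s)$ is independent
of $s$;
\item[(ii)] if $t\leq2i+1$, then $\sum_s(\sgn s)\,h^t(a,\epsilon,s)=0$.
\end{enumerate}
Note that (ii) implies $D^t_a=0$. Note also that an alternating sum as in (ii)
vanishes for any function that is independent of one coordinate $s_l$. As
$k\geq2$, it vanishes for any affine function of $s$.

We prove the claim by induction on $t$, for all blocks simultaneously. It
holds for $t=0$, since the features are affine in $s$ at level $0$ and
independent of $s$ at the other levels.

Let $1\leq t\leq2i+1$, and consider the neighbors of $(a,\epsilon,s)$. For
each block $a'$ having $a$ as a child, and each $\epsilon'$, exactly $2^{k-1}$
of the nodes $(a',\epsilon',s')$ are neighbors. By (i) for $t-1$, their value
under $h^{t-1}$ is independent of $s'$. So the neighbors at level $i+1$
contribute to $\Dia h^{t-1}$ an amount independent of $s$. The neighbors in
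the child $a_l$ contribute
$\frac12\sum_{v\in a_l}h^{t-1}(v)+\frac12s_lD^{t-1}_{a_l}$. Therefore
\begin{equation} \label{eqpre}
r^t(a,\epsilon,s)=A_th^{t-1}(a,\epsilon,s)
+\frac12\sum_{l=1}^ks_lB_tD^{t-1}_{a_l}+w,
\end{equation}
where $w$ is independent of $s$, and the sum is absent if $i=0$. There are
three cases.
\begin{itemize}
\item
If $i=0$, then $t=1$. By the choice of $u^0_l$, the $l$-th component of
$r^1(a,\epsilon,s)$ is independent of $s_l$. The same then holds for $h^1$,
which gives (ii).
\item
If $i\geq1$ and $t\leq2i$, then the first term of \eqref{eqpre} is independent
of $s$ by (i). All $D^{t-1}_{a_l}$ vanish by (ii), because
$t-1\leq2(i-1)+1$. This gives (i), and hence (ii).
\item
If $i\geq1$ and $t=2i+1$, then the first term is again independent of $s$. In
the $l$-th component of \eqref{eqpre}, the coefficient of $s_l$ is
$\frac12\phi_{a_l}(\theta)=0$. So the $l$-th component of $h^t(a,\epsilon,s)$
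is independent of $s_l$, which gives (ii).
\end{itemize}
This proves the claim. A block of level $n$ is not a child of any block, so
for it \eqref{eqpre} also holds with $t=2n+2$. The first term then has
alternating sum zero by (ii), and the rest is affine in $s$.
\end{proof}

It remains to deal with the activation function of the last layer, which need
not be injective. This is the purpose of the summand $P_6$ in $e_n$.

\begin{proof}[Proof of Theorem~\ref{thmlower}]
Let $g$ be the last activation function of $T$. For a node $v$ of $G$, write
$R_v(\chi)$ and $E_v(\chi)$ for the values of $r^{2n+2}$ and of $e_n$ at $v$
on input $\chi$. The output of $T$ at $v$ is $g(R_v(\chi))$.

Given $\lambda>0$, take $\theta$ from Lemma~\ref{lemcancel}, and then a peaked
block $a$ of level $n$ from Lemma~\ref{lempeak}. With
$\chi=\lambda\chi_\theta$ and $v_s=(a,1,s)$, we obtain $s^*$ such that
\begin{equation} \label{eqfinal}
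\sum_s(\sgn s)R_{v_s}(\chi)=0,\qquad
E_{v_{s^*}}(\chi)\geq\lambda\delta_n,\qquad
E_{v_s}(\chi)=0\ \ (s\neq s^*).
\end{equation}

\emph{Part 1.}
Suppose that $T$ and $e_n$ are equivalent over $\Grs$ and $[-1,1]^7$. Let
$\Omega$ be the convex set of all feature maps $V(G)\to[-1,1]^7$. Take
$\lambda=1/(n+3)$, so that $\chi\in\Omega$. Put $v=v_{s^*}$ and
$Y=\{\chi'\in\Omega:E_v(\chi')=0\}$.

On $\Omega$ we have $0\leq b_n\leq1$. So $Y$ is the image of $\Omega$ under
the continuous map that resets the sixth feature of $v$ to the value of $-b_n$
at $v$. Hence $Y$ is connected. It has empty interior in $\Omega$, since any
change of that one feature leaves $Y$.

It follows that $R_v$ is constant on $Y$. Otherwise $R_v(Y)$ would contain a
nonempty open interval $J$, on which $g$ is zero. Then $R_v^{-1}(J)\cap\Omega$
would be a nonempty open subset of $\Omega$ contained in $Y$.

For every $s$, some automorphism $\pi$ of $G$ maps $v_s$ to $v$. Indeed, if
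$n\geq1$, then $\pi_{a_l}$ acts on the block $a$ by negating $s_l$; if $n=0$,
then $G$ has no edges. For $s\neq s^*$ we get $\chi\circ\pi^{-1}\in Y$ and
$R_{v_s}(\chi)=R_v(\chi\circ\pi^{-1})$. So the numbers $R_{v_s}(\chi)$ with
$s\neq s^*$ are all equal. By the first equation in \eqref{eqfinal},
$R_{v_{s^*}}(\chi)$ equals them too. Thus $T$ has the same output at all
$v_s$, while $e_n$ does not. This is a contradiction.

\emph{Part 2.}
Suppose that $\rho_{\Grs,\R^7}(T,e_n)\leq C$ with $0<C<\infty$, and let $v$ be
any node of $G$. Replacing the sixth feature of $v$ by $E_v$ is a
homeomorphism of the space of all feature maps on $G$. So the sets
$\{E_v\geq3C\}$ and $\{E_v\leq-3C\}$ are connected, and $E_v$ is unbounded on
each. Their images under $R_v$ are intervals $J^+$ and $J^-$, on which
$g\geq2C$ and $g\leq-2C$, respectively. The continuous function $g$ is
unbounded on each of them. So $J^+$ and $J^-$ are disjoint unbounded
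intervals, and the complement of their union is bounded. Where $E_v=0$ we have
$|g(R_v)|\leq C$, so $R_v$ lies in that complement.

The graph $G$ is finite and does not depend on $\lambda$. Hence there is a
constant $K$ such that $E_v(\chi')=0$ implies $|R_v(\chi')|\leq K$, for all
$v$ and $\chi'$. Now \eqref{eqfinal} gives $|R_{v_{s^*}}(\chi)|\leq2^kK$, and
thus
\[ \lambda\delta_n\leq C+\max_{|y|\leq2^kK}|g(y)| \]
for every $\lambda>0$. This is impossible.
\end{proof}

\subsection{Bounded degree}

The degree of the graph $G$ grows with the width of the network. For $n\geq1$
this cannot be avoided, because under a degree bound one layer per neighbor
sum is enough. We use the familiar encoding of multisets by power sums.

\begin{proposition}
For every $p$, every GFMT of type $d\to r$ expressible in MPLang with
$\Dia$-depth at most $n$ is equivalent, over $\Grs_p$ and $\R^d$, to an MPNN
with $n+3$ layers.
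\end{proposition}

\begin{proof}
We may assume $p\geq2$. For a vector $z$, let $\mu(z)$ list all monomials in
$z$ of degree $0,\dots,p$. Consider the map
$(z_1,\dots,z_j)\mapsto\sum_l\mu(z_l)$ on the disjoint union of the spaces
$(\R^m)^j$ with $0\leq j\leq p$. Its value determines $j$ and, by Newton's
identities, the image of the multiset $\{z_1,\dots,z_j\}$ under every linear
form. Since any finite set is mapped injectively by some linear form, it
determines the multiset. The map is proper, because $\mu$ includes the squares
of the coordinates, and so it is a quotient map onto a closed set. Hence, for
continuous $F$, the sum $\sum_lF(z_l)$ is a continuous function of
$\sum_l\mu(z_l)$. By Tietze's theorem, that function can be defined
everywhere.

Put $y_0=\chi$ and $y_i=(y_{i-1},\Dia\mu(y_{i-1}))$. By the above and
structural induction, every expression of $\Dia$-depth at most $i$ is, over
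$\Grs_p$, a continuous function of $y_i$.

The $p$-th powers of affine forms span the polynomials of degree at most $p$.
We can therefore choose layers $i=1,\dots,n$ in turn, with activation function
$x\mapsto x^p$, such that $\mu(y_{i-1})$ is a linear function of the output of
layer $i$. Indeed, once this holds for $i$, the vector $y_i$ is linear in that
output and its neighbor sum, so it is available to the next layer.
Lemma~\ref{lemrep} supplies three more layers that compute the required
continuous function of $y_n$.
\end{proof}

\section{Approximation with a fixed activation function} \label{secfixed}

In Theorem~\ref{thmupper}, the activation function depends on $\F$. With
bounded degree and compact feature domain, ReLU alone approximates all of
MPLang \cite[Theorem~6.2]{gsv}. Could some fixed function do so over all
graphs? We show that allowing approximation does not enlarge the collection of
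sets $\F$ that one activation function can serve.

\begin{theorem} \label{thmfixed}
For $\F\subseteq C(\R)$ the following are equivalent.
\begin{enumerate}
\item $\F$ is small.
\item There is a continuous $\sigma$ such that every GFMT expressible in
$\F$-MPLang is expressed by a $\sigma$-MPNN.
\item There is a continuous $\sigma$ such that for every $f\in\F$, some
$\sigma$-MPNN $T$ satisfies
$\rho_{\Grs,[-1,1]}(T,\Dia f(\Dia P_1))<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thmupper} shows that 1 implies 2, and 2 clearly implies 3. Assume
3. The \emph{shape} of a $\sigma$-MPNN consists of the types of its layers and
the choice of $\sigma$ or $\id$ in the last layer. Fix a shape and an integer
$j\geq1$. Let $\F'$ be the set of $f\in\F$ for which some MPNN of this shape,
with all weights and biases in $[-j,j]$, achieves distance at most $j$.
Countably many such sets cover $\F$, so it suffices to show that $\F'$ has
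compact closure.

For an integer $k\geq1$ and $|x|\leq k$, take the complete graph on $k+1$
nodes and give each node the feature $x/k$. At each node, $\Dia f(\Dia P_1)$
has the value $kf(x)$. Let $N_k(w,x)$ be the output there of the MPNN with
parameter vector $w$. It is continuous in $(w,x)$. For each $f\in\F'$ there is
$w$ with entries in $[-j,j]$ such that
\[ |f(x)-N_k(w,x)/k|\leq j/k\qquad\text{whenever }|x|\leq k. \]
Fix $a>0$. For $k\geq a$, the functions $N_k(w,\cdot)/k$, with $w$ ranging
over this compact box, form a compact subset of $C[-a,a]$. The restrictions of
the members of $\F'$ to $[-a,a]$ lie within $j/k$ of that subset. As $k$ is
arbitrarily large, they form a totally bounded set. This holds for every $a$,
so by a diagonal argument every sequence in $\F'$ has a subsequence that
converges in $C(\R)$.
\end{proof}

By Example~\ref{exsmall}, for every continuous $\sigma$ there is thus a
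bounded continuous $f$ such that $\Dia f(\Dia P_1)$ is at infinite distance
from all $\sigma$-MPNNs, even with features in $[-1,1]$. On the other hand,
one activation function simulates exactly all expressions that apply Lipschitz
functions.

\section{Concluding remarks} \label{seconc}

MPLang and MPNNs express the same GFMTs, and the worst-case cost of
$\Dia$-depth $n$ is exactly $2n+3$ layers. The upper bound uses little about
the syntax of MPLang. Since Lemma~\ref{lemrep} accepts functions of any arity,
Theorem~\ref{thmupper} remains valid if expressions may also apply functions
from a given countable set of continuous multivariate functions. This covers
sum-aggregation networks with arbitrary continuous update functions.

The activation function that we construct is irregular, and the weights are
very large. The upper bound is thus a statement about expressive power only.
It would be good to know whether $\sigma$ can be chosen Lipschitz when $\F$ is
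a finite set of Lipschitz functions, while keeping $2n+3$ layers. The lower
bound has no such limitation, as it applies to all continuous activation
functions.

Two further questions remain. We have not determined whether $n+3$ layers are
optimal under a degree bound. Also, our lower bound varies the features
continuously, and we do not know the optimal number of layers when the
features come from a finite set.

\begin{thebibliography}{99}

\bibitem{logicalview}
Barcel\'o, P., Geerts, F., Lanzinger, M., Pakhomenko, K., Van den Bussche, J.:
A logical view of GNN-style computation and the role of activation functions.
Proceedings of the ACM on Management of Data \textbf{4}(2) (2026).
arXiv:2512.19332

\bibitem{booleanrelu}
Barcel\'o, P., Geerts, F., Lanzinger, M., Pakhomenko, K., Van den Bussche, J.:
The Boolean power of ReLU. arXiv:2608.12617 (2026)

\bibitem{barcelo2020}
Barcel\'o, P., Kostylev, E., Monet, M., P\'erez, J., Reutter, J., Silva, J.:
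The logical expressiveness of graph neural networks. In: ICLR (2020)

\bibitem{doss}
Doss, R.: A superposition theorem for unbounded continuous functions.
Transactions of the American Mathematical Society \textbf{233}, 197--203 (1977)

\bibitem{gsv}
Geerts, F., Steegmans, J., Van den Bussche, J.: On the expressive power of
message-passing neural networks as global feature map transformers. In: FoIKS,
pp.~20--34. Springer (2022). arXiv:2203.09555

\bibitem{gilmer}
Gilmer, J., Schoenholz, S., et al.: Neural message passing for quantum
chemistry. In: ICML, pp.~1263--1272 (2017)

\bibitem{grohe}
Grohe, M.: The logic of graph neural networks. In: LICS, pp.~1--17. IEEE (2021)

\bibitem{hecht}
Hecht-Nielsen, R.: Kolmogorov's mapping neural network existence theorem. In:
IEEE First International Conference on Neural Networks (1987)

\bibitem{kechris}
Kechris, A.: Classical Descriptive Set Theory. Springer (1995)

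\bibitem{khalife}
Khalife, S., Basu, A.: On the power of graph neural networks and the role of
the activation function. arXiv:2307.04661 (2023)

\bibitem{kolmogorov}
Kolmogorov, A.: On the representation of continuous functions of many
variables by superpositions of continuous functions of one variable and
addition. Doklady Akademii Nauk SSSR \textbf{114}, 953--956 (1957)

\bibitem{laczkovich}
Laczkovich, M.: A superposition theorem of Kolmogorov type for bounded
continuous functions. arXiv:2104.13696 (2021)

\bibitem{maiorov}
Maiorov, V., Pinkus, A.: Lower bounds for approximation by MLP neural
networks. Neurocomputing \textbf{25}, 81--91 (1999)

\bibitem{milnor}
Milnor, J., Stasheff, J.: Characteristic Classes. Princeton University Press
(1974)

\bibitem{pinkus}
Pinkus, A.: Ridge Functions. Cambridge University Press (2015)

\bibitem{ramos}
Ramos, E.: Equipartition of mass distributions by hyperplanes. Discrete \&
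Computational Geometry \textbf{15}, 147--167 (1996)

\bibitem{rosenbluth}
Rosenbluth, E., T\"onshoff, J., Grohe, M.: Some might say all you need is sum.
In: IJCAI (2023)

\bibitem{wagstaff}
Wagstaff, E., Fuchs, F., Engelcke, M., Osborne, M., Posner, I.: Universal
approximation of functions on sets. Journal of Machine Learning Research
\textbf{23} (2022)

\bibitem{xu}
Xu, K., Hu, W., Leskovec, J., Jegelka, S.: How powerful are graph neural
networks? In: ICLR (2019)

\end{thebibliography}
\end{document}
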